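# Optimal Two-Sample Tests for Paired Samples with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-sample testing on a finite alphabet when the observations arrive in pairs and the dependence within a pair is unknown. The worst case over all couplings of the alternative marginals $P,Q$ is governed by one binary-input symmetric channel, whose ROC region is the convex hull of the regions of $(P,Q)$ and $(Q,P)$. When the law of each pair may depend on the past, we find the minimax test against given $P,Q$ at every sample size and level, and a single i.i.d. coupling is least favorable for all of them. For both past-dependent and i.i.d. pairs, the optimal type II error exponent is the Bhattacharyya distance of this channel, and the optimal tradeoff between the two error exponents is its sphere-packing exponent. Both are attained by tests that do not know $P,Q$. For i.i.d. pairs whose alternative marginals have full support, we also obtain the exact strong converse exponent.

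## 1 Introduction

Let $X^n$ and $Y^n$ be samples with marginal distributions $P$ and $Q$ on a finite alphabet. The two-sample problem is to decide between

$$H_0: Q=P,\qquad H_1: Q\ne P.$$

For independent samples, the optimal type II error exponent per pair of observations is the Rényi divergence $D_{1/2}(P\|Q)$ [1], [2]. Grootveld, Chen and Gandikota [2] attain it by thresholding the relative entropy between the two empirical distributions, and they prove a strong converse. Second-order terms are studied in [3].

The two halves of the analysis in [2] make different demands. The type I bound is essentially a union bound, so it survives any dependence between the samples. The type II bound multiplies the probabilities of the two empirical distributions, so it needs independence. This suggests a question. If $X_t$ and $Y_t$ are measured on the same subject and nothing is known about their dependence, what replaces the Rényi divergence, and is the test of [2] still optimal?

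Testing equality of marginals from paired data is classical [4]. The betting tests of Shekhar and Ramdas [5] use factors $1+\theta(X_t)-\theta(Y_t)$, which remain valid under dependence within pairs. Ramdas [6] finds the optimal growth rate of evidence when the null allows exchangeable pairs and the pairs are independent under the alternative. Hang, Tang, Wang and Wang [7] study calibration over all couplings and detection at the $n^{-1/2}$ scale when the pairing is hidden. General results on convex hypotheses [8] express the worst-case exponent as a minimum of relative entropy over two sets of joint laws, without identifying the minimizer or the finite-sample optimum. For unrestricted couplings of two i.i.d. sequences, Yu and Tan [9] and Yu [10] found the best exponent of the probability that the empirical distributions are close. We know of no earlier determination of the least favorable pairing for general $P,Q$.

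In this work we determine it. We associate with $(P,Q)$ a mirror-symmetric pair $(U,V)$, and reduce the paired problem to testing the symmetry of a single sample drawn from $U$. When the law of each pair may depend on the past, the reduction is exact at every sample size. It gives the optimal exponents for i.i.d. pairs as well, and it shows that the test of [2] remains asymptotically optimal in the worst case. The optimal exponent lies between the Chernoff information and $D_{1/2}(P\|Q)$, and is given by an explicit integral.

The pair $(U,V)$ is the least upper bound of $(P,Q)$ and $(Q,P)$ in Blackwell's order [11]. The same operation appears in differential privacy as the symmetrization of a tradeoff function [12]. Our main step connects it to couplings through the classical fact that comonotone sums are largest in convex order [13].

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

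Let $[d]=\{1,\dots,d\}$. Logarithms are natural, and $\hat P,\hat Q$ are the empirical distributions of $X^n,Y^n$. Throughout, the alternative marginals $P\ne Q$ are distributions on $[d]$ with intersecting supports. The Bhattacharyya distance and the Chernoff information are

$$B(P,Q)=-\log\sum_i\sqrt{p_iq_i}=\tfrac12D_{1/2}(P\|Q),$$

$$C(P,Q)=\max_{0\le\xi\le1}\Big\{-\log\sum_i p_i^\xi q_i^{1-\xi}\Big\}=\min_F\max\{D(F\|P),D(F\|Q)\},$$

where the sums run over the common support. The ROC region of $(P,Q)$ is

$$\mathcal R(P,Q)=\operatorname{conv}\{(Q(S),P(S)):S\subseteq[d]\}.$$

Its support function gives the hockey-stick divergence

$$h_\tau(P\|Q)=\sum_i(p_i-\tau q_i)_+=\max_{(x,y)\in\mathcal R(P,Q)}(y-\tau x).$$

We use two known results. The second is the converse half of Stein's lemma [14], and follows from the law of large numbers.

**Theorem 1 (Blackwell [11]).** *If $\mathcal R(P,Q)\subseteq\mathcal R(U,V)$, there is a channel $W$ with $UW=P$ and $VW=Q$.*

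**Lemma 1.** *Let $\nu\ll\mu$ be distributions on a finite set, and let $f_n$ take values in $[0,1]$. Along any sequence of $n$ on which $\mathbb E_{\nu^n}f_n$ is bounded away from zero, $\mathbb E_{\mu^n}f_n\ge e^{-nD(\nu\|\mu)-o(n)}$.*

### 2.2 Paired-Sample Problem

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$. Let $\Pi(P,Q)$ be the set of couplings of $P$ and $Q$. Call a law on $[d]^2$ *balanced* if its two marginals are equal. We consider two models.

- **I.i.d. model.** The pairs are i.i.d. Their law is balanced under $H_0$ and belongs to $\Pi(P,Q)$ under $H_1$.
- **Adaptive model.** The conditional law of each pair given all earlier pairs is balanced under $H_0$ and belongs to $\Pi(P,Q)$ under $H_1$.

In both models, each sample taken alone is i.i.d. under $H_1$.

A test $A_n:([d]^2)^n\to[0,1]$ gives the probability of accepting $H_0$. Let $\alpha(A_n)$ and $\beta(A_n)$ be the suprema of its type I and type II error probabilities over the model. Put

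$$\beta_n^*(\epsilon)=\inf\{\beta(A_n):\alpha(A_n)\le\epsilon\}.$$

The tests in this infimum may depend on $P,Q$. The i.i.d. model is contained in the adaptive one, so its value of $\beta_n^*$ is no larger.

### 2.3 Symmetrization

Consider the polygon

$$\mathcal R^\vee=\operatorname{conv}\big(\mathcal R(P,Q)\cup\mathcal R(Q,P)\big).$$

Let $(v_1,u_1),\dots,(v_L,u_L)$ be the edge vectors of its boundary, traversed clockwise from $(0,0)$ to $(1,1)$. The slopes $u_j/v_j\in[0,\infty]$ are strictly decreasing. Both $U=(u_j)$ and $V=(v_j)$ are distributions on $[L]$, and $\mathcal R(U,V)=\mathcal R^\vee$. We call $(U,V)$ the *symmetrization* of $(P,Q)$.

The polygon is invariant under $(x,y)\mapsto(1-y,1-x)$. Hence

$$v_j=u_{\bar j},\qquad\text{where }\bar j=L+1-j.$$

Thus $U$ and $V$ are the two output laws of a binary-input symmetric channel.

Take $W$ from Theorem 1, and define a channel from $[L]$ to $[d]^2$ and a joint law by

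$$K(x,y\mid j)=W(x\mid j)\,W(y\mid\bar j),\qquad \pi^*=UK. \tag{1}$$

Then $\pi^*\in\Pi(P,Q)$. Call a law $\gamma$ on $[L]$ *symmetric* if $\gamma(j)=\gamma(\bar j)$ for all $j$. For such a law, $\gamma K$ is exchangeable and therefore balanced.

For $a\le1$, define

$$m_a(j)=\Big(\frac{u_j^a+v_j^a}{2}\Big)^{1/a},\qquad G(a)=-\log\sum_j m_a(j).$$

Here $m_0(j)=\sqrt{u_jv_j}$, and $m_a(j)=0$ if $a\le0$ and $u_jv_j=0$. The function $G$ is continuous and nonincreasing. It is finite, since $\sum_j\min(u_j,v_j)=\sum_i\min(p_i,q_i)>0$. Put

$$B^\vee(P,Q)=G(0)=B(U,V),\qquad E_{\rm sp}(r)=\sup_{0<a\le1}\Big\{G(a)-\frac{1-a}{a}\,r\Big\}.$$

Since $G(1/(1+\rho))$ is Gallager's function $E_0(\rho)$ for the channel $(U,V)$, the function $E_{\rm sp}$ is its sphere-packing exponent. The link between that exponent and hypothesis testing is due to Blahut [15].

## 3 Results

### 3.1 Minimax Test

Call $s\in\mathbb R^L$ *odd* if $s_{\bar j}=-s_j$. Call it a *score* if in addition $s_1\ge\dots\ge s_L$. The next lemma says that every score can be imitated by a difference $\theta(X)-\theta(Y)$, whatever the coupling.

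**Lemma 2.** *For every score $s$ there is a function $\theta_s:[d]\to[0,s_1]$, depending continuously on $s$, such that*

$$\mathbb E_\pi f\big(\theta_s(X)-\theta_s(Y)\big)\le\sum_j u_jf(s_j)$$

*for all $\pi\in\Pi(P,Q)$ and all convex $f:[-s_1,s_1]\to\mathbb R$.*

The proof is in Appendix A. Together with the channel $K$, the lemma solves the adaptive problem exactly. For $x\ge0$, define

$$b_0(x)=(1-x)_+,\qquad b_n(x)=\min_{s\text{ odd},\ \|s\|_\infty\le x}\ \sum_j u_j\,b_{n-1}(x+s_j). \tag{2}$$

**Theorem 2 (Minimax Test).** *In the adaptive model, $\beta_n^*(\epsilon)=b_n(\epsilon)$ for all $n\ge1$ and $\epsilon\in(0,1)$. More precisely:*

1. *The minimum in (2) is attained at a score. Start from $M_0=\epsilon$. At time $t$, take a score $s$ attaining $b_{n-t+1}(M_{t-1})$ and set*
$$M_t=M_{t-1}+\theta_s(X_t)-\theta_s(Y_t).$$
*The test that rejects with probability $\min\{M_n,1\}$ has $\alpha\le\epsilon$ and $\beta\le b_n(\epsilon)$.*
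2. *Every test with $\alpha\le\epsilon$ has type II error at least $b_n(\epsilon)$ when the pairs are i.i.d. with law $\pi^*$.*

The proof is in Appendix B. The minimax error therefore depends on $(P,Q)$ only through its symmetrization, and the same coupling $\pi^*$ is least favorable for every $n$ and $\epsilon$.

### 3.2 Error Exponents

The test of Theorem 2 depends on $P,Q$. We now consider two tests that do not. The first is the test of [2]:

$$\text{accept }H_0\iff D(\hat P\|\hat Q)\le c_n,\qquad\text{where }c_n\to0,\ nc_n\to\infty. \tag{3}$$

The second has the form of an empirical likelihood test (compare [16], [5]):

$$\text{accept }H_0\iff\max_{\theta\in[0,1]^d}\prod_{t=1}^n\big(1+\theta(X_t)-\theta(Y_t)\big)\le\frac{(n+1)^{d^2}}{\epsilon}. \tag{4}$$

**Theorem 3 (Achievability).**

1. *For each distribution $F$, the type I error of test (3) tends to zero uniformly over all couplings of $X^n\sim F^n$ and $Y^n\sim F^n$. Over the alternatives of either model, the test satisfies $\liminf-\frac1n\log\beta\ge B^\vee(P,Q)$.*
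2. *In either model, test (4) has $\alpha\le\epsilon$ and, for all $n$ and all $a\in(0,1]$,*
$$\beta\le\Big(\frac{(n+1)^{d^2}}{\epsilon}\Big)^{(1-a)/a}e^{-nG(a)}.$$

**Theorem 4 (Converse).** *Let $A_n$ be any sequence of tests, and let $\beta_n$ be its type II error when the pairs are i.i.d. with law $\pi^*$.*

1. *If the type I error has limit superior below one under each i.i.d. null, then $\limsup-\frac1n\log\beta_n\le B^\vee(P,Q)$.*
2. *If $r>0$ and the type I error is at most $e^{-nr}$ under each i.i.d. null, then $\limsup-\frac1n\log\beta_n\le E_{\rm sp}(r)$.*

The proofs are in Appendices C and D. Combining the two theorems, with $a\downarrow0$ in the bound for test (4) when $\epsilon$ is fixed, we obtain in both models

$$\lim_{n\to\infty}-\frac1n\log\beta_n^*(\epsilon)=B^\vee(P,Q),\qquad\lim_{n\to\infty}-\frac1n\log\beta_n^*(e^{-nr})=E_{\rm sp}(r)$$

for all $\epsilon\in(0,1)$ and $r>0$. Test (3) does not use the pairing, so knowing which observations are paired does not improve the first of these exponents.

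The exponent can be written directly in terms of $P$ and $Q$.

**Proposition 1.** *We have*

$$e^{-B^\vee(P,Q)}=1-\frac12\int_1^\infty\max\{h_\tau(P\|Q),\,h_\tau(Q\|P)\}\,\tau^{-3/2}\,d\tau. \tag{5}$$

*Replacing the maximum by the average gives $e^{-B(P,Q)}$. Moreover,*

$$B(P,Q)\le C(P,Q)\le B^\vee(P,Q)\le2B(P,Q),$$

*and $B^\vee(P,Q)=B(P,Q)$ if and only if $\mathcal R(P,Q)=\mathcal R(Q,P)$.*

The proof is in Appendix E. Unknown pairing thus costs at most half of the independent-sample exponent $2B$. It costs exactly half when the ROC region is mirror-symmetric. For Bernoulli parameters $p>q$, the construction gives

$$e^{-B^\vee}=1-\Big(\sqrt{\min(p,1-q)}-\sqrt{\min(q,1-p)}\Big)^2.$$

One might expect the worst coupling to be the antithetic one, which matches large likelihood ratios in one sample with small ones in the other. This is false in general. For $P=(\frac12,\frac14,\frac14)$ and $Q=(0,\frac38,\frac58)$, the symmetrization is the erasure channel $U=(\frac12,\frac12,0)$, so $B^\vee=\log2$. The antithetic coupling puts masses $\frac12,\frac18,\frac18,\frac14$ on $(1,3),(2,3),(2,2),(3,2)$. Under it, the Chernoff bound of Appendix C shows that test (3) has exponent at least

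$$-\log\inf_\theta\mathbb E\,e^{\theta(Y)-\theta(X)}=-\log\Big(\frac18+\frac1{2\sqrt2}\Big)>\log2.$$

Negative values of $a$ describe what happens beyond the optimal exponent.

**Theorem 5 (Strong Converse).** *In either model, every test satisfies*

$$1-\alpha(A_n)\le\big(\beta(A_n)\,e^{nG(a)}\big)^{a/(a-1)}\qquad\text{for all }a<0. \tag{6}$$

*In the i.i.d. model, if $P,Q$ have full support and $R>B^\vee(P,Q)$, this bound has the exact exponent:*

$$\lim_{n\to\infty}-\frac1n\log\ \sup_{\beta(A_n)\le e^{-nR}}\big(1-\alpha(A_n)\big)=\sup_{a<0}\frac{a}{a-1}\big(R-G(a)\big)>0.$$

The proof is in Appendix F.

### 3.3 Longer-Range Dependence

The independent-sample exponent $2B$ is additive over products, but $B^\vee$ is not. Suppose each observation is a block of $k$ letters, so that the alphabet is $[d]^k$ and the alternative marginals are $P^k,Q^k$. The exponent per letter then approaches the Chernoff information.

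**Theorem 6.** *Let $P,Q$ have the same support, and let $\xi\in(0,1)$ attain the maximum defining $C=C(P,Q)$. As $k\to\infty$,*

$$B^\vee(P^k,Q^k)=\begin{cases}kC+\frac12\log k+O(1),&\xi\ne\frac12,\\ kC+O(1),&\xi=\frac12.\end{cases}$$

The adaptive model prescribes the marginals given the joint past. It is not enough to prescribe them given each sample's own past, even if the dependence is causal. Call a coupling of $X^n$ and $Y^n$ *causal* if each $Y_t$ is computed from $X_1,\dots,X_t$ and randomness independent of $X^n$.

**Proposition 2.** *Let the alternative consist of all causal couplings of $P^n$ and $Q^n$. Require that, for each $F$, the largest type I error over causal couplings of $F^n$ with itself have limit superior at most $\epsilon\in(0,1)$. Then the optimal worst-case type II error exponent is $C(P,Q)$, and test (3) attains it.*

For unrestricted couplings, this rate follows from [9], [10]. The additional point here is that a causal coupling already forces it. Both proofs are in Appendix G.

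## 4 Conclusion

On a finite alphabet, two-sample testing with unknown dependence within pairs reduces to a testing problem for the symmetrization of $(P,Q)$. The reduction gives the minimax test at every sample size in the adaptive model, and the optimal error exponents in both the adaptive and i.i.d. models. The relative entropy test of [2] remains asymptotically optimal in the worst case, with $B^\vee$ in place of $D_{1/2}$. We have not determined the finite-sample optimum for i.i.d. nulls, or the exact strong converse exponent for adaptive nulls.

## Appendix A: Preparatory Results

### A.1 Proof of Lemma 2

Let $\ell=\lfloor L/2\rfloor$. Put $w_k=s_k-s_{k+1}$ for $k<\ell$, and $w_\ell=s_\ell$. These weights are nonnegative and sum to $s_1$. For $Z\sim U$,

$$s_Z=\sum_{k=1}^\ell w_k\big(\mathbf 1\{Z\le k\}+\mathbf 1\{Z\le L-k\}-1\big). \tag{7}$$

Write $U_k=u_1+\dots+u_k$ and $V_k=v_1+\dots+v_k$. The two events in the $k$th term have probabilities $U_k$ and $1-V_k$.

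The point $(V_k,U_k)$ is a vertex of $\mathcal R^\vee$. Hence it equals $(Q(S),P(S))$ or $(P(S),Q(S))$ for some $S\subseteq[d]$. Take $S_k=S$ in the first case and $S_k=S^c$ in the second. In either case, the numbers $P(S_k)$ and $Q(S_k^c)$ are $U_k$ and $1-V_k$ in some order.

The sets $S_k$ do not depend on $s$. Define $\theta_s=\sum_kw_k\mathbf 1_{S_k}$, which is continuous in $s$ and takes values in $[0,s_1]$. Then

$$\theta_s(X)-\theta_s(Y)=\sum_{k=1}^\ell w_k\big(\mathbf 1\{X\in S_k\}+\mathbf 1\{Y\notin S_k\}-1\big). \tag{8}$$

Under any coupling, (7) and (8) involve events with the same weights and the same probabilities. The events in (7) are nested.

It remains to compare $T=\sum_i\omega_i\mathbf 1_{E_i}$ with $T'=\sum_i\omega_i\mathbf 1_{E_i'}$, where $\omega_i\ge0$ and $E_i'=[0,\Pr(E_i)]\subseteq[0,1]$ under Lebesgue measure. Fix $z\in\mathbb R$, and let $H=\{T>z\}$ and $H'=[0,\Pr(H)]$. Then

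$$\mathbb E(T-z)_+=\sum_i\omega_i\Pr(E_i\cap H)-z\Pr(H)\le\sum_i\omega_i\Pr(E_i'\cap H')-z\Pr(H')\le\mathbb E(T'-z)_+.$$

Also $\mathbb ET=\mathbb ET'$. On a finite set of reals, every convex function is an affine function plus a nonnegative combination of functions $(\cdot-z)_+$. The lemma follows. ∎

### A.2 Products and Tilted Distributions

Let $f\ge0$ be convex. Conditioning successively on the past, Lemma 2 gives, for every adaptive alternative,

$$\mathbb E\prod_{t=1}^nf\big(\theta_s(X_t)-\theta_s(Y_t)\big)\le\Big(\sum_ju_jf(s_j)\Big)^n. \tag{9}$$

For $a\le1$, let $\gamma_a=e^{G(a)}m_a$, a symmetric distribution on $[L]$. For $a\ne0$, define on its support

$$g_a(j)=\frac{2u_j^a}{u_j^a+v_j^a}=\Big(\frac{u_j}{m_a(j)}\Big)^a,\qquad \nu_a=g_a\gamma_a.$$

Since $g_a(j)+g_a(\bar j)=2$, the vector $\nu_a$ is a distribution. Substituting the definitions gives

$$\nu_a(j)=e^{aG(a)}u_j^a\,\gamma_a(j)^{1-a},\qquad\sum_ju_j\,g_a(j)^{(a-1)/a}=e^{-G(a)}, \tag{10}$$

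where the sum runs over those $j$ in the support of $\gamma_a$ with $u_j>0$.

Given a test $A_n$, let $\tilde A_n(z^n)$ be its acceptance probability when the pairs are drawn independently from $K(\cdot\mid z_t)$. Then $\mathbb E_{U^n}\tilde A_n$ is its type II error under $\pi^*$. For symmetric $\gamma$, the quantity $\mathbb E_{\gamma^n}(1-\tilde A_n)$ is its type I error under the i.i.d. null $\gamma K$.

## Appendix B: Proof of Theorem 2

### B.1 The Recursion

By induction, each $b_n$ is continuous, convex and nonincreasing. Continuity follows by writing $s=x\sigma$ with $\sigma$ in a fixed compact set. Convexity holds because we minimize a jointly convex function over a convex set of pairs $(x,s)$. Monotonicity holds because the feasible set grows with $x$ and $b_{n-1}$ is nonincreasing.

Write $b=b_{n-1}$. The minimization in (2) separates over $j\le\lfloor L/2\rfloor$. For each such $j$ it amounts to minimizing

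$$\phi_j(c)=b(x+c)+\frac{v_j}{u_j}\,b(x-c)$$

over $|c|\le x$. Since $v_j<u_j$ and $b$ is nonincreasing, we may restrict to $c\in[0,x]$. Let $s_j$ be the largest minimizer there.

If $i<j$, then $\phi_j-\phi_i$ is nondecreasing in $c$. So $s_i<s_j$ would imply

$$\phi_i(s_j)-\phi_i(s_i)\le\phi_j(s_j)-\phi_j(s_i)\le0,$$

contradicting the choice of $s_i$. The odd extension of $(s_j)$ is therefore a score.

### B.2 Achievability

At time $t$, the function $\theta_s$ takes values in $[0,M_{t-1}]$, so $M_t\ge0$. Under any null, $M_t$ is a martingale. The rejection probability is thus at most $\mathbb EM_n=\epsilon$.

Under any alternative, Lemma 2 applied to $f(z)=b_{n-t}(M_{t-1}+z)$ gives

$$\mathbb E\big[b_{n-t}(M_t)\mid\text{past}\big]\le\sum_ju_j\,b_{n-t}(M_{t-1}+s_j)=b_{n-t+1}(M_{t-1}).$$

The acceptance probability is therefore $\mathbb E\,b_0(M_n)\le b_n(\epsilon)$.

### B.3 Converse

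Call a process $Z^n$ on $[L]$ *fair* if the conditional law of each $Z_t$ given $Z^{t-1}$ is symmetric. For $\varphi:[L]^n\to[0,1]$, let $\tilde\alpha(\varphi)$ be the supremum of $\mathbb E[1-\varphi(Z^n)]$ over fair processes.

Pass a fair process through $K$. Each output pair is exchangeable given the earlier inputs and outputs, and hence given the earlier outputs alone. The output is therefore an adaptive null, so $\tilde\alpha(\tilde A_n)\le\alpha(A_n)$. Since $b_n$ is nonincreasing, it suffices to prove

$$\mathbb E_{U^n}\varphi\ge b_n(\tilde\alpha(\varphi))\qquad\text{for all }\varphi.$$

For $n=0$ this is an equality. For $n\ge1$, put $x=\tilde\alpha(\varphi)$ and $x_j=\tilde\alpha(\varphi(j,\cdot))$. A fair process may choose $Z_1$ uniformly from $\{j,\bar j\}$ and then continue with any fair process. Hence $x\ge(x_j+x_{\bar j})/2$.

The vector $s_j=(x_j-x_{\bar j})/2$ is odd, with $|s_j|\le x$ and $x_j\le x+s_j$. By induction,

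$$\mathbb E_{U^n}\varphi\ge\sum_ju_j\,b_{n-1}(x_j)\ge\sum_ju_j\,b_{n-1}(x+s_j)\ge b_n(x).\qquad∎$$

## Appendix C: Proof of Theorem 3

### C.1 Type I Error

For test (3), we follow [2]. Let $f_{\min}$ be the smallest positive mass of $F$, and put $\eta_n=\sqrt{f_{\min}c_n/8}$. By Markov's inequality and a union bound, both $\hat P$ and $\hat Q$ lie within $\ell_1$-distance $\eta_n$ of $F$ with probability at least $1-2d/(n\eta_n^2)\to1$. This uses only the law of each sample. On that event, for large $n$,

$$D(\hat P\|\hat Q)\le\sum_{i\in\operatorname{supp}F}\frac{(\hat P_i-\hat Q_i)^2}{\hat Q_i}\le\frac{2}{f_{\min}}(2\eta_n)^2=c_n.$$

For test (4), the product depends on the data only through the joint type. Choose one maximizing $\theta$ for each of the at most $(n+1)^{d^2}$ joint types. For each fixed $\theta$, the product is nonnegative and has mean one under every adaptive null. Markov's inequality and a union bound over the chosen $\theta$ give $\alpha\le\epsilon$.

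### C.2 Type II Error

Fix $T>0$, and let $s_j$ be $\frac12\log(u_j/v_j)$ clipped to $[-T,T]$. This is a score. If test (3) accepts, Pinsker's inequality gives

$$\sum_t\big(\theta_s(X_t)-\theta_s(Y_t)\big)\le nT\sqrt{c_n/2}.$$

By Markov's inequality and (9) with $f(z)=e^{-z}$,

$$\beta\le e^{nT\sqrt{c_n/2}}\Big(\sum_ju_je^{-s_j}\Big)^n.$$

As $T\to\infty$, the sum tends to $\sum_j\sqrt{u_jv_j}$. Letting $n\to\infty$ and then $T\to\infty$ proves part 1.

For test (4), put $\rho=(1-a)/a$ and $s=\eta(g_a-1)$ with $0<\eta<1$. This is a score with $s_1<1$. Acceptance implies that the product in (4), evaluated at $\theta_s$, is at most $(n+1)^{d^2}/\epsilon$. Markov's inequality and (9) with $f(z)=(1+z)^{-\rho}$ give

$$\beta\le\Big(\frac{(n+1)^{d^2}}{\epsilon}\Big)^\rho\Big(\sum_ju_j(1+s_j)^{-\rho}\Big)^n.$$

As $\eta\uparrow1$, the sum tends to $e^{-G(a)}$ by (10). ∎

## Appendix D: Proof of Theorem 4

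For part 1, the symmetry of $\gamma_0$ gives

$$D(\gamma_0\|U)=G(0)+\frac12\sum_j\gamma_0(j)\log\frac{v_j}{u_j}=G(0).$$

By assumption, $\mathbb E_{\gamma_0^n}\tilde A_n$ is eventually bounded away from zero. Lemma 1 then gives $\beta_n\ge e^{-nG(0)-o(n)}$.

For part 2, put $r(a)=D(\nu_a\|\gamma_a)=\sum_j\gamma_a(j)g_a(j)\log g_a(j)$ for $a\in(0,1]$. This function is continuous. It tends to zero as $a\downarrow0$, because $g_a(j)\to1$ when $u_jv_j>0$ and $\gamma_a(j)\to0$ otherwise. The first identity in (10) gives

$$D(\nu_a\|U)=G(a)-\frac{1-a}{a}\,r(a)\le E_{\rm sp}(r(a)).$$

Suppose $r(a)<r$. Since $\mathbb E_{\gamma_a^n}(1-\tilde A_n)\le e^{-nr}$, Lemma 1 forces $\mathbb E_{\nu_a^n}(1-\tilde A_n)\to0$. A second application of Lemma 1 yields

$$\limsup-\tfrac1n\log\beta_n\le D(\nu_a\|U).$$

If $r>r(1)$, take $a=1$. Then $\nu_1=U$, and the bound is $0\le E_{\rm sp}(r)$. Otherwise every $r'\in(0,r)$ equals $r(a)$ for some $a$, so the limit superior is at most $E_{\rm sp}(r')$. Since $E_{\rm sp}$ is finite and convex on $(0,\infty)$, it is continuous there, and we let $r'\uparrow r$. ∎

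## Appendix E: Proof of Proposition 1

For $p\ge q\ge0$, direct integration gives $\int_1^\infty(p-\tau q)_+\tau^{-3/2}d\tau=2(\sqrt p-\sqrt q)^2$. Summing over the alphabet, we get

$$e^{-B(P,Q)}=1-\frac14\int_1^\infty\big(h_\tau(P\|Q)+h_\tau(Q\|P)\big)\tau^{-3/2}\,d\tau, \tag{11}$$

a case of the integral representation of $f$-divergences [17]. The support function of the convex hull of a union is the maximum of the support functions. Hence

$$h_\tau(U\|V)=h_\tau(V\|U)=\max\{h_\tau(P\|Q),h_\tau(Q\|P)\}.$$

Applying (11) to $(U,V)$ proves (5).

By continuity in $\tau$, we have $B^\vee=B$ exactly when $h_\tau(P\|Q)=h_\tau(Q\|P)$ for all $\tau\ge1$. Since $h_\tau(P\|Q)=1-\tau+\tau h_{1/\tau}(Q\|P)$, this is equivalent to equality for all $\tau>0$, and so to equality of the two regions.

The region $\mathcal R(P\times Q,Q\times P)$ contains $\mathcal R^\vee$. Thus (11) gives $B^\vee\le B(P\times Q,Q\times P)=2B$.

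For $0<\xi<1$, data processing through $W$, symmetry and the arithmetic–geometric mean inequality give

$$\sum_ip_i^\xi q_i^{1-\xi}\ge\sum_ju_j^\xi v_j^{1-\xi}=\frac12\sum_j\big(u_j^\xi v_j^{1-\xi}+u_j^{1-\xi}v_j^\xi\big)\ge\sum_j\sqrt{u_jv_j}.$$

Therefore $C\le B^\vee$. Taking $\xi=\frac12$ in the definition of $C$ gives $B\le C$. ∎

## Appendix F: Proof of Theorem 5

For $a<0$, write $\lambda=\lambda(a)=a/(a-1)\in(0,1)$, so that $1/(1-\lambda)=1-a$. Let $\Gamma=\sup_{a<0}\lambda(R-G(a))$. It is finite because $G\ge0$, and positive because $G(a)\to B^\vee<R$ as $a\uparrow0$.

### F.1 Upper Bound

Apply Hölder's inequality on the support of $\gamma_a^n$. Using $\tilde A_n^{1/\lambda}\le\tilde A_n$ and (10), we get

$$\mathbb E_{\gamma_a^n}\tilde A_n\le\big(\mathbb E_{U^n}\tilde A_n\big)^\lambda\Big(\sum_j\gamma_a(j)^{1-a}u_j^a\Big)^{n(1-\lambda)}=\big(\mathbb E_{U^n}\tilde A_n\cdot e^{nG(a)}\big)^\lambda.$$

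This proves (6). In particular, $1-\alpha\le e^{-n\Gamma}$ whenever $\beta\le e^{-nR}$.

### F.2 Tightness

Let $P,Q$ have full support. Then all $u_j,v_j$ are positive. For $a<0$, the vector $s=1-g_a$ is a score with

$$s_1=\tanh\Big(\frac{|a|}{2}\log\frac{u_1}{v_1}\Big)<1.$$

Define

$$e_a(x,y)=1-\theta_s(x)+\theta_s(y)\in(0,2),\qquad N_a=\prod_te_a(X_t,Y_t).$$

By (9) and (10), $\mathbb EN_a^{1/\lambda}\le e^{-nG(a)}$ under every alternative.

For balanced $\gamma$, the product $e_a\gamma$ is a distribution. Put $\delta_\gamma(a)=D(e_a\gamma\|\gamma)$, which is continuous in $a$. We have

$$0\le\delta_\gamma(a)\le\mathbb E_\gamma(e_a-1)^2\le s_1^2=O(a^2),$$

whereas $\lambda(R-G(a))\sim|a|(R-B^\vee)$ as $a\uparrow0$. We can therefore fix $a_0\in(-1,0)$ such that, for all balanced $\gamma$,

$$\delta_\gamma(a_0)\le\lambda(a_0)\big(R-G(a_0)\big).$$

Consider the test

$$A_n=(n+1)^{-d^2}\max_{-n\le a\le a_0}\min\big\{1,\ N_a^{1/\lambda}e^{-n(R-G(a))}\big\}.$$

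Choose one maximizing $a$ for each joint type, and bound the maximum by the sum over these choices. This gives $\beta(A_n)\le e^{-nR}$.

Now fix a balanced $\gamma$. By the intermediate value theorem, there is $a\in[-n,a_0]$ for which $\delta=\delta_\gamma(a)$ satisfies one of the following:

- $\delta=\lambda(R-G(a))$;
- $a=-n$ and $\delta\le\lambda(R-G(a))$.

Let $\nu=e_a\gamma$. Under $\nu^n$, the variable $\log N_a$ has mean $n\delta$. Its variance is at most $n$, because $z\log^2z\le1$ on $(0,2)$. By Chebyshev's inequality, $|\log N_a-n\delta|\le2\sqrt n$ with probability at least $3/4$. Since $\mathbb E_{\gamma^n}A_n=\mathbb E_{\nu^n}[A_n/N_a]$ and $\lambda\ge\lambda(a_0)$,

$$\mathbb E_{\gamma^n}A_n\ge\frac34(n+1)^{-d^2}\exp\Big(-n\max\Big\{\delta,\ R-G(a)-\Big(\frac1\lambda-1\Big)\delta\Big\}-\frac{2\sqrt n}{\lambda(a_0)}\Big).$$

In the first case, the maximum equals $\lambda(R-G(a))\le\Gamma$. In the second, it is at most $R-G(-n)\le\Gamma/\lambda(-n)=(1+1/n)\Gamma$. Both bounds are uniform in $\gamma$, so $1-\alpha(A_n)\ge e^{-n\Gamma-o(n)}$. ∎

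## Appendix G: Proofs of Theorem 6 and Proposition 2

### G.1 Proof of Theorem 6

Since $1-h_\tau(P\|Q)=\sum_i\min(p_i,\tau q_i)$, formula (5) reads

$$e^{-B^\vee(P^k,Q^k)}=\frac12\int_1^\infty\min\{\mu_\tau,\mu'_\tau\}\,\tau^{-3/2}\,d\tau, \tag{12}$$

where $\mu_\tau=\sum\min(P^k,\tau Q^k)$ and $\mu'_\tau=\sum\min(Q^k,\tau P^k)$.

Let $F_i=e^Cp_i^\xi q_i^{1-\xi}$. By the choice of $\xi$, the variable $\log(p_i/q_i)$ has mean zero and positive variance under $F$. Let $S$ be the sum of $k$ independent copies of it, and put $\omega(z)=\min\{e^{(1-\xi)z},e^{-\xi z}\}$. Changing measure to $F^k$ gives

$$\mu_\tau=e^{-kC}\tau^{1-\xi}\,\mathbb E\,\omega(S-\log\tau),\qquad\mu'_\tau=e^{-kC}\tau^{\xi}\,\mathbb E\,\omega(S+\log\tau).$$

By the Berry–Esseen theorem, every unit interval has probability $O(k^{-1/2})$ under the law of $S$. By the same theorem, an interval of sufficiently large fixed length, centered at any $|y|\le\sqrt k$, has probability $\Omega(k^{-1/2})$. The function $\omega$ is positive and decays exponentially in both directions. Hence $\mathbb E\,\omega(S-y)$ is $O(k^{-1/2})$ uniformly in $y$, and is $\Omega(k^{-1/2})$ uniformly in $|y|\le\sqrt k$.

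If $\xi\ne\frac12$, then $\tau^{\min(\xi,1-\xi)-3/2}$ is integrable on $[1,\infty)$. So (12) is $O(e^{-kC}k^{-1/2})$, and the range $\tau\in[1,e]$ gives a matching lower bound.

If $\xi=\frac12$, the range $\tau\in[1,e^{\sqrt k}]$ shows that (12) is $\Omega(e^{-kC})$. Proposition 1 shows that it is at most $e^{-C(P^k,Q^k)}=e^{-kC}$. ∎

### G.2 Proof of Proposition 2

The type I condition for test (3) is contained in Theorem 3. Fix $\eta>0$. For large $n$, acceptance implies

$$\max\{D(\hat P\|P),\,D(\hat Q\|Q)\}\ge C-\eta.$$

Otherwise Pinsker's inequality, compactness and lower semicontinuity would produce an $F$ with $\max\{D(F\|P),D(F\|Q)\}\le C-\eta$. A union bound and Sanov's theorem [14] now give $\beta\le2(n+1)^de^{-n(C-\eta)}$ under every coupling.

For the converse, define $\sigma_0=1$ and

$$\sigma_t(z^t)=\min\{\sigma_{t-1}(z^{t-1})P(z_t),\ Q^t(z^t)\}.$$

Draw $X^n\sim P^n$, and generate $Y^n$ as follows, starting in a *copying* state.

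- While copying, upon seeing $X^t=z^t$, remain in that state with probability $\sigma_t(z^t)/(\sigma_{t-1}(z^{t-1})P(z_t))$, and in that case set $Y_t=X_t$.
- Otherwise leave the state permanently. At that step and every later one, draw $Y_t=y$ with probability proportional to $Q^t(Y^{t-1},y)-\sigma_t(Y^{t-1},y)$.

This coupling is causal. The probability of still copying at time $t$ with $Y^t=z^t$ is $\sigma_t(z^t)$. Suppose inductively that $Y^{t-1}\sim Q^{t-1}$. Then the probability that $Y^{t-1}=y^{t-1}$ and copying has stopped by time $t$ is

$$Q^{t-1}(y^{t-1})-\sum_y\sigma_t(y^{t-1},y).$$

This is the normalizing constant in the second rule, so $Y^t\sim Q^t$.

Unrolling the recursion gives

$$\sigma_n(z^n)=\min_{0\le t\le n}Q^t(z^t)\prod_{i>t}P(z_i).$$

Let $F$ attain the minimum defining $C$. By the strong law of large numbers, a sequence $z^n\sim F^n$ satisfies $\sigma_n(z^n)\ge e^{-n(C+\eta)}F^n(z^n)$ with probability tending to one. The law under which $X^n=Y^n\sim F^n$ is a causal null. Hence every test meeting the type I condition has

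$$\beta\ge\sum_{z^n}\sigma_n(z^n)\,A_n(z^n,z^n)\ge e^{-n(C+\eta)}\big(1-\epsilon-o(1)\big).$$

Letting $\eta\downarrow0$ completes the proof. ∎
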